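# A Sharp Inertia Threshold for Hybrid Contraction Algorithms with Varying Parameters in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the hybrid inertial contraction algorithm of Anh can be run without the safeguard that truncates its inertial step. The problem is a strongly monotone, Lipschitz continuous variational inequality over the fixed point set of an $\alpha$-averaged mapping, where $\alpha=1$ means nonexpansive. For weights in $[c_1,c_2]\subset(0,1)$ and inertial parameters in $[0,\eta]$, we find an explicit threshold $\eta^*$. If $\eta\le\eta^*$, the algorithm converges strongly however these two sequences vary. If $\eta>\eta^*$, it diverges on a linear example in the plane. The threshold is positive even for $\alpha=1$, where the iteration mapping need not be averaged. For composite convex minimization with a constant weight and a step size at most the reciprocal of the gradient's Lipschitz constant, the exact range is $\eta<1$.

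**Keywords** Variational inequality problem · Fixed point constraints · Inertial method · S-iteration · Sharp parameter range

**Mathematics Subject Classification (2010)** 47J25 · 47H09 · 47J20 · 65K10 · 90C25

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, $F:\mathcal H\to\mathcal H$ a strongly monotone and Lipschitz continuous mapping, and $S:\mathcal H\to\mathcal H$ a nonexpansive mapping with a nonempty fixed point set $\mathrm{Fix}(S)$. The problem $\mathrm{VIF}(F,S)$ asks for the unique $x^*\in \mathrm{Fix}(S)$ such that
$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in \mathrm{Fix}(S).$$
A classical way to solve it is the hybrid steepest descent method of Yamada [16]. Anh [3] proposed an inertial method, which has the form of the S-iteration of Agarwal, O'Regan and Sahu [1]:
$$\begin{cases}w^k=x^k+\theta_k(x^k-x^{k-1}),\\ z^k=(1-\gamma_k)Sw^k+\gamma_k[w^k-\lambda_kF(w^k)],\\ x^{k+1}=(1-\beta_k)Sw^k+\beta_kSz^k.\end{cases}\tag{1.1}$$
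Here $\beta_k\in[c_1,c_2]\subset(0,1)$, $\theta_k\in[0,\eta]$, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. Strong convergence is proved in [3] under the *safeguard*
$$\theta_k\|x^k-x^{k-1}\|\le\tau_k,\qquad \tau_k/\gamma_k\to0.\tag{1.2}$$
This makes the inertial step negligible even in comparison with the vanishing step along $F$. The inertial S-iterations in [7, 14] are likewise analyzed under summability conditions on the inertia. It is natural to ask how much inertia (1.1) tolerates when (1.2) is deleted.

There is a well-developed theory without safeguards for averaged mappings. If $T$ is $\rho$-averaged and has a fixed point, then the iteration $x^{k+1}=T(x^k+\theta(x^k-x^{k-1}))$ with $\theta\in[0,1)$ converges weakly when
$$\frac{\theta(1+\theta)}{(1-\theta)^2}<\frac{1-\rho}{\rho}.\tag{1.3}$$
This goes back to the bound $\theta<1/3$ of Alvarez and Attouch [2]; see [4, 9, 10, 12] for extensions. Cortild and Peypouquet [9] tested the tightness of such conditions numerically on plane rotations. The versions for variable $\theta_k$ known to us assume monotonicity or involve the change of the parameters between iterations.

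This theory does not answer our question. For $\gamma_k=0$ and $\beta_k=b$, the mapping applied to $w^k$ in (1.1) is $T=(1-b)S+bS^2$, which need not be averaged. For example, $Sx=|x|$ on $\mathbb R$ gives $T=S$. If $S$ is $\alpha$-averaged with $\alpha<1$, the composition rule of [8, 13] yields (1.3) with the right-hand side
$$\Gamma^0(b)=\Big(\frac{\alpha}{1-\alpha}+\frac{\alpha b}{1-\alpha b}\Big)^{-1},$$
which tends to zero as $\alpha\to1$.

In this paper we show that the correct quantity is
$$\Gamma(b)=\frac{\alpha(1-\alpha)+\alpha b(1-\alpha b)}{\alpha^2(1+b)^2},\qquad 0<\alpha\le1.\tag{1.4}$$
By the Cauchy–Schwarz inequality, $\Gamma(b)>\Gamma^0(b)$ for all $\alpha,b\in(0,1)$. We prove that (1.2) can be deleted, for all $\alpha$-averaged $S$ and all admissible parameters, if and only if
$$\eta<1\quad\text{and}\quad\frac{\eta(1+\eta)}{(1-\eta)^2}\le\min\{\Gamma(c_1),\Gamma(c_2)\}.\tag{1.5}$$
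Equality is allowed, and no regularity of $\{\theta_k\}$ or $\{\beta_k\}$ is needed. For general nonexpansive mappings, $\Gamma(b)=b(1-b)/(1+b)^2$. The largest admissible inertia is then $(4\sqrt2-5)/7\approx0.0938$, attained at $c_1=c_2=1/3$.

The proof uses the fact that both stages of (1.1) involve the same mapping. When $\gamma_k=0$, a step can dissipate less than (1.4) predicts only if the fixed point residual drops between the two stages. Inertia can raise the residual again, but we show that this costs more than the drop has gained.

Section 2 collects the auxiliary lemmas. Section 3 contains the convergence theorem and the matching example. Section 4 treats the minimization of a sum of two convex functions.

## 2 Preliminaries

A mapping $F$ is *$\beta$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y\in\mathcal H$. For $\alpha\in(0,1]$, a mapping $S$ is *$\alpha$-averaged* if $S=(1-\alpha)I+\alpha N$ with $N$ nonexpansive. The word *averaged* alone refers to $\alpha<1$. We write
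$$G=N-I,$$
so that $S=I+\alpha G$ and $G$ is $2$-Lipschitz continuous. We often use
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2,\quad t\in\mathbb R.\tag{2.1}$$

**Lemma 2.1** [5, Demiclosedness principle] *If $S$ is nonexpansive, $x^k\rightharpoonup\bar x$ and $x^k-Sx^k\to0$, then $\bar x\in\mathrm{Fix}(S)$.*

Parts (a) and (b) of the next lemma are standard.

**Lemma 2.2** *Let $S$ be $\alpha$-averaged, $x,v\in\mathcal H$, $x^*\in\mathrm{Fix}(S)$ and $c\in(0,1)$. Then*

(a) $\|Sx-x^*\|^2\le\|x-x^*\|^2-\alpha(1-\alpha)\|Gx\|^2$;

(b) $(1-\alpha)\|Gx-GSx\|^2\le\alpha(\|Gx\|^2-\|GSx\|^2)$;

(c) $\|G(x+v)\|^2\le\|Gx\|^2+\dfrac{\|v-cGx\|^2}{c(1-c)}$.

*Proof* Part (a) follows from (2.1). For (b), observe that $NSx-Nx=\alpha GSx+(1-\alpha)(GSx-Gx)$ has norm at most $\alpha\|Gx\|$, and apply (2.1). For (c), write $G(x+v)=(Gx-v)+(N(x+v)-Nx)$. Then
$$\|G(x+v)\|^2\le(\|Gx-v\|+\|v\|)^2\le\frac{\|Gx-v\|^2}{1-c}+\frac{\|v\|^2}{c},$$
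and the last expression equals the right-hand side of (c). □

For a sequence $\{x^k\}$, put $D_k=x^k-x^{k-1}$ and $d_k=\|D_k\|$.

**Lemma 2.3** *Let $k\ge n\ge1$ and $\delta\ge0$. If $\min\{\|D_{j+1}-D_j\|,d_{j+1}\}\le\delta$ for $k-n<j<k$, then*
$$d_k\le n\delta+\|x^k-x^{k-n}\|/n.$$

*Proof* We may assume $d_k>n\delta$. We claim that $\|D_{k-i}-D_k\|\le i\delta$ for $0\le i<n$. If this holds for some $i\le n-2$, then $d_{k-i}>\delta$. Hence $\|D_{k-i}-D_{k-i-1}\|\le\delta$, and the claim holds for $i+1$. Summation gives $\|x^k-x^{k-n}-nD_k\|\le n^2\delta$. □

The following criterion is in the spirit of the subsequence arguments of Maingé [11] and of Saejung and Yotkaew [15]. It allows the dissipation to control only second differences of the iterates, which is needed when equality holds in (1.5). Put
$$s_k=\|x^k-x^*\|^2,\quad M_k=1+\|x^k-x^*\|+d_k,\quad\omega_k=d_k+\|x^k-Sx^k\|+\gamma_kM_k.$$
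For nonexpansive $S$, $x^*\in\mathrm{Fix}(S)$ and $\gamma_k\in[0,1]$, we have $\gamma_kM_k\le\omega_k\le3M_k$.

**Lemma 2.4** *Let $F$ be $\beta$-strongly monotone with $\beta>0$ and Lipschitz continuous, let $S$ be nonexpansive, and let $x^*$ solve $\mathrm{VIF}(F,S)$. Let $\gamma_k\in(0,1)$, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. Suppose that there are $C\ge1$, $W_k\ge0$, $\zeta_k\ge0$ and $\rho_k\in[1/C,C]$ such that, for $k\ge2$,*

(i) $s_k+d_k^2\le CW_k$ *and* $W_{k+1}\le C(s_k+M_k\omega_k)$;

(ii) $W_{k+1}+\zeta_k^2\le W_k-\gamma_k\rho_k\langle F(x^k),x^k-x^*\rangle+C\gamma_kM_k\omega_k$;

(iii) $\min\{\|D_{k+1}-D_k\|,d_{k+1}\}\le C(\zeta_k+\gamma_kM_k)$;

(iv) $\|x^k-Sx^k\|\le C(\zeta_k+d_k+d_{k+1}+\gamma_kM_k)$.

*Then $x^k\to x^*$.*

*Proof* By (i), $M_k^2\le3(1+CW_k)$. Since $\|F(x^k)\|=O(M_k)$, condition (ii) gives a constant $C'$ with
$$W_{k+1}+\zeta_k^2\le W_k+C'\gamma_k(1+W_k).\tag{2.2}$$

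*Claim.* Let $k_i\to\infty$ and $\Lambda_i=W_{k_i+1}$. Suppose that $\inf_i\Lambda_i>0$ and that $\limsup_iW_{k_i-j}/\Lambda_i\le1$ for every $j\ge0$. Then, for $k=k_i$ and all large $i$,
$$W_{k+1}\le W_k-\frac{\beta}{2C^2}\gamma_kW_{k+1}.\tag{2.3}$$

To prove this, note that $\limsup_iM_{k_i-j}/\sqrt{\Lambda_i}\le C''$ for all $j\ge-1$, with $C''$ independent of $j$. Summing (2.2) from $k_i-j$ to $k_i$ shows that $\zeta_{k_i-j}=o(\sqrt{\Lambda_i})$ for each $j\ge0$. By (iii) and Lemma 2.3,
$$\limsup_i\frac{\max\{d_{k_i},d_{k_i+1}\}}{\sqrt{\Lambda_i}}\le\frac{2C''}{n}\quad\text{for every }n.$$
Thus (iv) gives $\omega_{k_i}=o(\sqrt{\Lambda_i})$, and then (i) gives $\liminf_is_{k_i}/\Lambda_i\ge1/C$.

We also have $\liminf_i\langle F(x^*),x^{k_i}-x^*\rangle/\Lambda_i\ge0$. Indeed, along a subsequence with $\Lambda_i\to\infty$, the quotient tends to zero. Along a subsequence with $\Lambda_i$ bounded, $\{x^{k_i}\}$ is bounded and its weak cluster points lie in $\mathrm{Fix}(S)$ by Lemma 2.1, so the variational inequality applies. Strong monotonicity now yields
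$$\liminf_i\langle F(x^{k_i}),x^{k_i}-x^*\rangle/\Lambda_i\ge\beta/C.$$
Since $M_{k_i}\omega_{k_i}=o(\Lambda_i)$, the claim follows from (ii).

Let $\ell=\limsup_kW_k$. If $\ell=\infty$, there are infinitely many $k$ with $W_{k+1}>\max_{2\le j\le k}W_j$. These indices contradict the claim.

Suppose that $0<\ell<\infty$. The claim applies whenever $W_{k_i+1}\to\ell$. Hence there are $\ell'\in(0,\ell)$ and $k_0$ such that (2.3) holds whenever $k\ge k_0$ and $W_{k+1}\ge\ell'$. For any $n\ge k_0$ with $W_{n+1}\ge\ell'$, backward induction gives
$$W_{k_0}\ge\frac{\beta\ell'}{2C^2}\sum_{k=k_0}^n\gamma_k.$$
There are arbitrarily large such $n$, which is impossible. So $\ell=0$, and $x^k\to x^*$ by (i). □

The last lemma is the numerical inequality behind the threshold.

**Lemma 2.5** *Let $0<a<\alpha\le1$ and $0<\eta<1$. Put*
$$\nu=\frac{\eta(1+\eta)}{(1-\eta)^2},\qquad K=\frac{\max\{0,\alpha(2\alpha\nu-1+\alpha)\}}{1-\eta},\tag{2.4}$$
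$$m=\alpha+a,\qquad B=\alpha a+(1-\alpha)(\alpha-a),\qquad c=a+\frac{\eta m}{1-\eta}=\frac{a+\alpha\eta}{1-\eta}.$$
*If $\nu m^2\le\alpha(1-\alpha)+a(1-a)$, then $c<1$ and*
$$\kappa:=\frac{K\eta(\eta+\alpha^2/B)}{(1+\eta)c(1-c)}<1.$$

*Proof* Define the positive numbers
$$p=\frac{\alpha(1-\alpha)+a(1-a)}{m},\qquad q=\frac{\alpha(\alpha-a)}m,\qquad u=1-\alpha+q=1-\frac{2\alpha a}{m}.$$
Direct calculation gives
$$a+p+q=1,\qquad\alpha p=\alpha(1-\alpha)+aq,\qquad\alpha(a+p)=B+au.\tag{2.5}$$
The hypothesis says that $\nu m\le p$. Since $\alpha(2\alpha p/m-1+\alpha)=q(a+p)$, it follows that
$$(1-\eta)K\le q(a+p).\tag{2.6}$$
It also follows that
$$(1+\eta)(1-c)=(1+\eta)(p+q)-(1-\eta)\nu m\ge(1+\eta)q+2\eta p,\tag{2.7}$$
so $c<1$. Moreover, $\eta/(1-\eta)\le\nu\le p/m$ and $m+p=1+2\alpha a/m\ge1$. Hence $\eta\le p/(m+p)\le p$.

We next show that
$$q\eta\alpha u\le B(q+2\eta p).\tag{2.8}$$
If $\alpha\le1/2$, then $2p\ge2(1-\alpha)\ge1$ and $q\alpha u\le(\alpha-a)(1-\alpha)\le B$, which gives (2.8). If $\alpha>1/2$, then (2.8) follows from
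$$\begin{aligned}\eta\alpha u\le\alpha pu&\le\alpha(1-\alpha)u+aq\\&=\alpha(1-\alpha)+\frac am\big(\alpha^2(2\alpha-1)-\alpha a\big)\le\alpha(1-\alpha)+a(2\alpha-1)=B.\end{aligned}$$

Using (2.6), (2.5) and (2.8), we obtain
$$(1-\eta)K\eta\Big(\eta+\frac{\alpha^2}B\Big)\le q(a+p)\eta^2+\alpha\eta q+a(q+2\eta p).$$
By (2.7),
$$(1-\eta)(1+\eta)c(1-c)\ge(a+\alpha\eta)\big((1+\eta)q+2\eta p\big).$$
The second right-hand side exceeds the first by $aq\eta(1-\eta)+\alpha\eta^2q+\eta^2p(2\alpha-q)$, which is positive because $q<\alpha$. □

## 3 Algorithm and Its Exact Range of Convergence

We work under the following conditions.

($A_1$) $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous, with $\beta>0$.

($A_2$) $S$ is $\alpha$-averaged, with $\alpha\in(0,1]$.

($A_3$) $\mathrm{Fix}(S)\neq\emptyset$.

($A_4$) The parameters satisfy
$$\begin{cases}0<c_1\le\beta_k\le c_2<1,\quad 0\le\mu_k\le\eta,\quad 0<\tau_k\le+\infty,\\ 0<\gamma_k<1,\quad\lim_k\gamma_k=0,\quad\sum_k\gamma_k=\infty,\\ 0<\inf_k\lambda_k\le\sup_k\lambda_k<\infty.\end{cases}$$

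Condition ($A_4$) includes all parameters admitted in [3], and it imposes no relation between $\tau_k$ and $\gamma_k$.

**Algorithm 3.1** (Hybrid inertial contraction algorithm [3])

*Initialization.* Choose $x^0,x^1\in\mathcal H$ and set $k=1$.

*Step 1.* Put $\theta_k=\min\{\mu_k,\tau_k/d_k\}$ if $d_k\ne0$, and $\theta_k=\mu_k$ otherwise.

*Step 2.* Compute $w^k$, $z^k$ and $x^{k+1}$ by (1.1).

*Step 3.* Increase $k$ by one and go to Step 1.

The choice $\tau_k=+\infty$ gives $\theta_k=\mu_k$. With $\Gamma$ as in (1.4), define
$$\Gamma_*=\min\{\Gamma(c_1),\Gamma(c_2)\},\qquad\eta^*=\frac{2\Gamma_*}{1+2\Gamma_*+\sqrt{1+8\Gamma_*}}.\tag{3.1}$$
Then (1.5) is equivalent to $\eta\le\eta^*$. In terms of $t=1/(1+b)$, we have $\Gamma(b)=t/\alpha-t^2-(1-t)^2$, which is concave in $t$. Hence $\Gamma(b)\ge\Gamma_*$ on $[c_1,c_2]$.

**Theorem 3.2** *Let $\alpha\in(0,1]$, $0<c_1\le c_2<1$ and $\eta>0$.*

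(a) *If $\eta\le\eta^*$, then under $(A_1)$–$(A_4)$ every sequence generated by Algorithm 3.1 converges strongly to the solution $x^*$ of $\mathrm{VIF}(F,S)$.*

(b) *If $\eta>\eta^*$, there are $b\in\{c_1,c_2\}$, $\theta\in(0,\eta]$ and a linear $\alpha$-averaged mapping $S$ on $\mathbb R^2$ with the following property. Let $F=\beta I$, $\beta_k=b$ and $\mu_k=\theta$. For any $\{\gamma_k\},\{\lambda_k\},\{\tau_k\}$ satisfying $(A_4)$ and $\inf_k\tau_k>0$, there are starting points for which $\{x^k\}$ does not converge. If $\tau_k\equiv+\infty$, then $\|x^k\|\to\infty$ for these starting points.*

For $0<\eta<1$, we take $\nu$ and $K$ from (2.4) and put
$$A=(1-\eta)\nu=\frac{\eta(1+\eta)}{1-\eta}.$$
The main estimate concerns one step with $\gamma_k=0$.

**Lemma 3.3** *Assume $(A_2)$ and $0<\eta\le\eta^*$. There is $\sigma>0$, depending only on $\alpha,c_1,c_2,\eta$, with the following property. Let $w,D\in\mathcal H$, $\theta,\theta'\in[0,\eta]$, $b\in[c_1,c_2]$ and $1\le t\le1/(1-\eta)$. Put $a=\alpha b$ and*
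$$y=Sw,\quad Q=Gw,\quad R=Gy,\quad\hat D=\theta D+\alpha Q+aR,\quad\hat Q=G(y+aR+\theta'\hat D),$$
$$J=A(\|\hat D\|^2-\theta\|D\|^2)-\alpha(1-\alpha)\|Q\|^2-a(1-a)\|R\|^2.$$
*Then*
$$tJ+K(\|\hat Q\|^2-\|Q\|^2)\le-\sigma\big(\min\{\|\hat D-D\|,\|\hat D\|\}^2+\|Q-R\|^2\big).$$

*Proof* Since $\nu\le\Gamma(b)$, Lemma 2.5 applies. We use its notation $m,B,c,\kappa$. Put
$$e=\alpha Q+aR=\hat D-\theta D,\qquad Y=e-(1-\eta)\hat D=\eta\hat D-\theta D,$$
$$V=\|e\|^2-(1-\eta)(\|\hat D\|^2-\theta\|D\|^2),\qquad\Delta=V+B\|Q-R\|^2.$$
Expanding in $D$ and $\hat D$ verifies the two identities
$$\begin{aligned}V&=\frac{\|Y\|^2}{\eta}+(1-\eta)\theta\Big(1-\frac\theta\eta\Big)\|D\|^2\\&=\|Y\|^2+(1-\eta)\big(\theta\|\hat D-D\|^2+(\eta-\theta)\|\hat D\|^2\big).\end{aligned}\tag{3.2}$$
In particular, $\Delta\ge0$.

From $\|e\|^2=m(\alpha\|Q\|^2+a\|R\|^2)-\alpha a\|Q-R\|^2$, we get
$$J=-\nu V-\nu\alpha a\|Q-R\|^2+\alpha(\nu m-1+\alpha)(\|Q\|^2-\|R\|^2)+m^2(\nu-\Gamma(b))\|R\|^2.$$
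The last term is nonpositive. The definition of $K$ gives
$$\alpha(\nu m-1+\alpha)\le(1-\eta)K-\nu\alpha(\alpha-a),$$
and Lemma 2.2(b) gives $\alpha(\|Q\|^2-\|R\|^2)\ge(1-\alpha)\|Q-R\|^2\ge0$. Therefore $J\le-\nu\Delta+(1-\eta)K(\|Q\|^2-\|R\|^2)$. By the bounds on $t$,
$$tJ\le-\nu\Delta+K(\|Q\|^2-\|R\|^2).\tag{3.3}$$

It remains to bound the growth from $\|R\|$ to $\|\hat Q\|$. Let $c'=a+\theta'm/(1-\eta)$, so that $0<c'\le c<1$. We have
$$aR+\theta'\hat D-c'R=\frac{\theta'}{1-\eta}\big(\alpha(Q-R)-Y\big).$$
The Cauchy–Schwarz inequality and the first identity in (3.2) give
$$\|\alpha(Q-R)-Y\|^2\le(\eta+\alpha^2/B)\Delta.$$
Both $\theta'/c'$ and $\theta'/(1-c')$ increase with $\theta'$. Thus Lemma 2.2(c), applied at $y$ with the constant $c'$, yields
$$K(\|\hat Q\|^2-\|R\|^2)\le\frac{K\eta^2(\eta+\alpha^2/B)}{(1-\eta)^2c(1-c)}\Delta=\kappa\nu\Delta.\tag{3.4}$$

Adding (3.3) and (3.4), we obtain
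$$tJ+K(\|\hat Q\|^2-\|Q\|^2)\le-(1-\kappa)\nu\Delta.$$
The number $\kappa<1$ depends continuously on $b$, so its maximum on $[c_1,c_2]$ is less than one. Finally, the second identity in (3.2) gives
$$\Delta\ge\eta(1-\eta)\min\{\|\hat D-D\|,\|\hat D\|\}^2+\alpha^2c_1\|Q-R\|^2.$$
This proves the lemma. □

Now fix a sequence generated by Algorithm 3.1 with $\eta<1$. Following Attouch and Cabot [4], we use the weights
$$t_k=1+\theta_k+\theta_k\theta_{k+1}+\cdots,\qquad t_k=1+\theta_kt_{k+1},\qquad1\le t_k\le\frac1{1-\eta}.$$
They enter only the analysis, so their dependence on later iterates is harmless. Put $a_k=\alpha\beta_k$, $\rho_k=2t_{k+1}\beta_k\lambda_k$ and
$$y^k=Sw^k,\qquad Q_k=Gw^k,\qquad R_k=Gy^k,$$
$$\hat D_k=\theta_kD_k+\alpha Q_k+a_kR_k,\qquad\hat Q_k=G(y^k+a_kR_k+\theta_{k+1}\hat D_k).$$
Using (2.1), we also define
$$E_k=(1-t_k)s_{k-1}+t_ks_k=\|x^k-x^*+(t_k-1)D_k\|^2-t_k(t_k-1)d_k^2.\tag{3.5}$$
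The constants in $O(\cdot)$ below do not depend on $k$.

**Lemma 3.4** *Assume $(A_1)$–$(A_4)$ and $0<\eta<1$. The vectors $y^k-x^k$, $Q_k$, $R_k$, $\hat D_k$, $\hat Q_k$, $D_{k+1}$ and $Q_{k+1}$ are $O(\omega_k)$, and*
$$\|z^k-y^k\|+\|D_{k+1}-\hat D_k\|+\|Q_{k+1}-\hat Q_k\|=O(\gamma_kM_k).\tag{3.6}$$
*Moreover,*
$$\begin{aligned}E_{k+1}-E_k\le{}&Ad_k^2-t_{k+1}\big(\alpha(1-\alpha)\|Q_k\|^2+a_k(1-a_k)\|R_k\|^2\big)\\&-\gamma_k\rho_k\langle F(x^k),x^k-x^*\rangle+O(\gamma_kM_k\omega_k).\end{aligned}\tag{3.7}$$

*Proof* We have $\|R_k\|\le\|Q_k\|\le\|x^k-Sx^k\|/\alpha+2d_k$. This gives the bounds on $Q_k$, $R_k$, $y^k-x^k$, $\hat D_k$ and $\hat Q_k$. Next,
$$z^k-y^k=\gamma_k\big(w^k-y^k-\lambda_kF(w^k)\big)=-\gamma_k\lambda_kF(x^k)+O(\gamma_k\omega_k)=O(\gamma_kM_k).\tag{3.8}$$
The point
$$x^k+\hat D_k=y^k+a_kR_k=(1-\beta_k)y^k+\beta_kSy^k$$
lies within $\|z^k-y^k\|$ of $x^{k+1}$. Since $G$ is Lipschitz continuous, (3.6) follows. So do the bounds on $D_{k+1}$ and $Q_{k+1}$.

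By (2.1) and Lemma 2.2(a),
$$\begin{aligned}s_{k+1}\le{}&(1-\beta_k)\|y^k-x^*\|^2+\beta_k\|z^k-x^*\|^2\\&-\beta_k\alpha(1-\alpha)\|Gz^k\|^2-\beta_k(1-\beta_k)\|Sz^k-y^k\|^2.\end{aligned}$$
Here $Gz^k=R_k+O(\gamma_kM_k)$ and $Sz^k-y^k=\alpha R_k+O(\gamma_kM_k)$. The second line therefore equals $-a_k(1-a_k)\|R_k\|^2+O(\gamma_kM_k\omega_k)$. By (3.8),
$$\|z^k-x^*\|^2=\|y^k-x^*\|^2-2\gamma_k\lambda_k\langle F(x^k),x^k-x^*\rangle+O(\gamma_kM_k\omega_k).$$
Applying Lemma 2.2(a) at $w^k$, we conclude that
$$\begin{aligned}s_{k+1}\le{}&\|w^k-x^*\|^2-\alpha(1-\alpha)\|Q_k\|^2-a_k(1-a_k)\|R_k\|^2\\&-2\beta_k\gamma_k\lambda_k\langle F(x^k),x^k-x^*\rangle+O(\gamma_kM_k\omega_k).\end{aligned}$$
On the other hand, the recursion for $t_k$ and (2.1) give
$$\begin{aligned}E_{k+1}-E_k&=t_{k+1}\big(s_{k+1}-s_k-\theta_k(s_k-s_{k-1})\big)\\&=t_{k+1}\big(s_{k+1}-\|w^k-x^*\|^2+\theta_k(1+\theta_k)d_k^2\big).\end{aligned}$$
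Since $t_{k+1}\theta_k(1+\theta_k)\le A$, this proves (3.7). □

*Proof of Theorem 3.2(a)* We verify the conditions of Lemma 2.4 for
$$W_k=E_k+At_kd_k^2+K\|Q_k\|^2,$$
$$\zeta_k^2=\sigma\big(\min\{\|\hat D_k-D_k\|,\|\hat D_k\|\}^2+\|Q_k-R_k\|^2\big).$$
By (3.5),
$$W_k=\|x^k-x^*+(t_k-1)D_k\|^2+t_k(A+1-t_k)d_k^2+K\|Q_k\|^2,\tag{3.9}$$
and $A+1-t_k\ge\eta^2/(1-\eta)>0$. Hence $s_k+d_k^2=O(W_k)$. Lemma 3.4 gives $W_{k+1}=O(s_k+\omega_k^2)$, so (i) holds.

Let $J_k$ be the quantity $J$ of Lemma 3.3 for
$$(w,D,\theta,\theta',b,t)=(w^k,D_k,\theta_k,\theta_{k+1},\beta_k,t_{k+1}).$$
By Lemma 3.4, replacing $d_{k+1}^2$ by $\|\hat D_k\|^2$ and $\|Q_{k+1}\|^2$ by $\|\hat Q_k\|^2$ causes an error $O(\gamma_kM_k\omega_k)$. Thus (3.7) and $t_k=1+\theta_kt_{k+1}$ give
$$W_{k+1}-W_k\le t_{k+1}J_k+K(\|\hat Q_k\|^2-\|Q_k\|^2)-\gamma_k\rho_k\langle F(x^k),x^k-x^*\rangle+O(\gamma_kM_k\omega_k).$$
The numbers $\rho_k$ are bounded and bounded away from zero, so Lemma 3.3 gives (ii).

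Condition (iii) follows from (3.6). Condition (iv) follows from (3.6) and the relations
$$(\alpha+a_k)Q_k=\hat D_k-\theta_kD_k+a_k(Q_k-R_k),\qquad\|x^k-Sx^k\|\le\|Q_k\|+2d_k.$$
Lemma 2.4 now shows that $x^k\to x^*$. □

*Proof of Theorem 3.2(b)* Choose $b\in\{c_1,c_2\}$ and $\theta\in(0,\eta]$ with $\theta<1$ and
$$\frac{\theta(1+\theta)}{(1-\theta)^2}>\Gamma(b).$$
Put $a=\alpha b$ and $m=\alpha+a$. Identify $\mathbb R^2$ with $\mathbb C$, and let $S$ be multiplication by $s=1-\alpha+\alpha e^{i\varphi}$, where $\varphi\in(0,\pi)$ will be small. Then $\mathrm{Fix}(S)=\{0\}$, and (1.1) becomes $x^{k+1}=T_kw^k$ with
$$T_k=s\big(1-b+b(1-\gamma_k)s+b\gamma_k(1-\beta\lambda_k)\big)\longrightarrow T=(1-\alpha+\alpha e^{i\varphi})(1-a+ae^{i\varphi}).$$
Both factors of $T_k$ have positive imaginary part, so $T_k\ne0$. As long as the iterates are nonzero, their ratios $\xi_k=x^k/x^{k-1}$ satisfy
$$\xi_{k+1}=\Psi_{T_k,\theta_k}(\xi_k),\qquad\Psi_{Z,\vartheta}(\xi)=Z\big(1+\vartheta(1-1/\xi)\big).$$

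Choose $\delta\in(0,1)$ with $\chi:=\theta(1+\delta)/(1-\delta)^2<1$, and let $U=\{\xi:|\xi-1|\le\delta\}$. If $|Z-1|\le(1-\chi)\delta$ and $0\le\vartheta\le\theta$, then $|\Psi'_{Z,\vartheta}|\le\chi$ on $U$ and $\Psi_{Z,\vartheta}(1)=Z$. Hence $\Psi_{Z,\vartheta}$ is a $\chi$-contraction of $U$ into itself.

For small $\varphi$, let $\bar\xi$ be the fixed point of $\Psi_{T,\theta}$ in $U$. Since $|\bar\xi-1|\le|T-1|/(1-\chi)$, we can write $\bar\xi=e^u$ with $u=O(\varphi)$. Expanding both sides of $\log T=u-\log(1+\theta(1-e^{-u}))$ gives
$$im\varphi-\tfrac12m^2\Gamma(b)\varphi^2=(1-\theta)u+\tfrac12\theta(1+\theta)u^2+O(\varphi^3).$$
Thus $u=im\varphi/(1-\theta)+O(\varphi^2)$, and
$$(1-\theta)\operatorname{Re}u=\frac{m^2\varphi^2}{2}\Big(\frac{\theta(1+\theta)}{(1-\theta)^2}-\Gamma(b)\Big)+O(\varphi^3).$$
Fix $\varphi$ so small that $|\bar\xi|>1$ and $|T-1|<(1-\chi)\delta$. This choice depends only on $\alpha$, $b$ and $\theta$.

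Take $k_0\ge1$ such that $|T_k-1|\le(1-\chi)\delta$ for $k\ge k_0$. Since $\theta T_k\neq0$, the recursion
$$x^{k+1}=T_k\big((1+\theta)x^k-\theta x^{k-1}\big)$$
can be solved backward from $x^{k_0}=x^{k_0-1}=1$. Multiply the resulting points by a small positive number, so that $\theta d_k\le\tau_k$ for $1\le k<k_0$. They are then the first iterates of Algorithm 3.1, and $\xi_{k_0}=1$. By induction, $x^k\ne0$ and $\xi_k\in U$ for all $k\ge k_0$.

If $\theta_k=\theta$ for all large $k$, then $|\xi_{k+1}-\bar\xi|\le\chi|\xi_k-\bar\xi|+o(1)$. Hence $\xi_k\to\bar\xi$ and $|x^k|\to\infty$. This covers the case $\tau_k\equiv+\infty$. In general, convergence of $\{x^k\}$ would give $d_k\to0$. As $\inf_k\tau_k>0$, we would have $\theta_k=\theta$ for all large $k$, a contradiction. □

The same threshold governs the underlying inertial S-iteration.

**Corollary 3.5** *Assume $(A_2)$ and $(A_3)$. Let $\beta_k\in[c_1,c_2]\subset(0,1)$ and $\theta_k\in[0,\eta^*]$ be arbitrary. Then the sequence defined by*
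$$w^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\beta_k)Sw^k+\beta_kS^2w^k$$
*converges weakly to a fixed point of $S$. The number $\eta^*$ cannot be increased, even for $\mathcal H=\mathbb R^2$.*

*Proof* With $\gamma_k=0$, the computation in part (a) gives $W_{k+1}+\zeta_k^2\le W_k$ for every choice of $x^*\in\mathrm{Fix}(S)$. It also gives (iii) and (iv) of Lemma 2.4. Thus $\{x^k\}$ is bounded and $\zeta_k\to0$. Lemma 2.3 gives $d_k\to0$, and then $x^k-Sx^k\to0$ and $Q_k\to0$. By (3.9), $\|x^k-x^*\|$ converges for every $x^*\in\mathrm{Fix}(S)$. Lemma 2.1 and Opial's lemma [5] give weak convergence. The example in part (b) applies with $T_k=T$. □

## 4 Application to Convex Problems

Consider the problem
$$\min_{x\in\mathcal H}\{f(x)+g(x)\}\tag{4.1}$$
under the following conditions.

($B_1$) $f:\mathcal H\to\mathbb R$ is convex and has an $L_f$-Lipschitz continuous gradient, with $L_f>0$.

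($B_2$) $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

($B_3$) The set $\Omega$ of solutions of (4.1) is nonempty.

**Algorithm 4.1** [3] Choose $\varepsilon\in(0,2/L_f]$ and run Algorithm 3.1 with $S=\mathrm{prox}_{\varepsilon g}(I-\varepsilon\nabla f)$.

We have $\mathrm{Fix}(S)=\Omega$, and $S$ is $\alpha$-averaged with $\alpha=2/(4-\varepsilon L_f)$; see [5, 8]. For short steps, the objective function provides a second energy and allows more inertia.

**Theorem 4.2** *Assume $(B_1)$–$(B_3)$, $(A_1)$ and $(A_4)$, with $\eta>0$. Algorithm 4.1 converges strongly to the solution $x^*\in\Omega$ of $\mathrm{VIF}(F,S)$ in each of the following cases:*

(a) *$\eta\le\eta^*$, where $\eta^*$ is given by (3.1) with $\alpha=2/(4-\varepsilon L_f)$;*

(b) *$\varepsilon\le1/L_f$ and $\eta^2<(1+c_1)/(1+c_2)$.*

*Proof* Case (a) is contained in Theorem 3.2. In case (b), put $h=2\varepsilon(f+g-\min(f+g))\ge0$. By [6, Lemma 2.3], whose proof is valid in Hilbert spaces,
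$$h(Sv)+\|Sv-u\|^2\le h(u)+\|v-u\|^2,\quad\forall u,v\in\mathcal H.\tag{4.2}$$
Let $k\ge2$, so that $h(x^k)<\infty$. Apply (4.2) with $(v,u)=(w^k,x^k)$, $(z^k,x^k)$ and $(z^k,y^k)$. By Lemma 3.4,
$$\begin{aligned}h(y^k)+\|y^k-x^k\|^2&\le h(x^k)+\eta^2d_k^2,\\ h(Sz^k)+\|Sz^k-x^k\|^2&\le h(x^k)+\|y^k-x^k\|^2+O(\gamma_kM_k\omega_k),\\ h(Sz^k)&\le h(y^k)+O(\gamma_kM_k\omega_k).\end{aligned}$$
The third inequality and the convexity of $h$ give
$$h(x^{k+1})\le(1-\beta_k)h(y^k)+\beta_kh(Sz^k)\le h(y^k)+O(\gamma_kM_k\omega_k).\tag{4.3}$$
Add $\beta_k$ times the second inequality to the first. Using (4.3) and the convexity of $\|\cdot\|^2$, we get
$$(1+\beta_k)h(x^{k+1})+d_{k+1}^2\le(1+\beta_k)h(x^k)+\eta^2d_k^2+O(\gamma_kM_k\omega_k).$$
Consequently, $H_k=h(x^k)+d_k^2/(1+c_2)$ satisfies
$$H_{k+1}\le H_k-\kappa_0d_k^2+O(\gamma_kM_k\omega_k),\qquad\kappa_0=\frac1{1+c_2}-\frac{\eta^2}{1+c_1}>0.$$

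Choose $K'$ with $K'\kappa_0\ge A+1$ and $K'/(1+c_2)\ge1+(1-\eta)^{-2}$. Put
$$W_k=E_k+K'H_k,\qquad\zeta_k^2=d_k^2+\alpha(1-\alpha)\|Q_k\|^2.$$
Then (3.7) gives condition (ii) of Lemma 2.4, and (3.5) gives the first inequality in (i). The second inequality in (i) follows from Lemma 3.4, (4.3) and the bound $h(y^k)\le\|w^k-x^*\|^2$, which comes from (4.2) with $u=x^*$. Since $\alpha\le2/3$, we have $\omega_k=O(\zeta_k+\gamma_kM_k)$. Together with $d_{k+1}=O(\omega_k)$, this gives (iii) and (iv). Hence $x^k\to x^*$. □

For $\varepsilon\le1/L_f$, every $\eta\le1/\sqrt2$ is therefore admissible, and every $\eta<1$ is admissible when the weight is constant. The last statement is sharp, and it fails for varying weights.

**Proposition 4.3** *Let $0<c_1\le c_2<1$ and $0<\varepsilon\le1/L_f$, and take $\tau_k\equiv+\infty$ and $\mu_k\equiv\eta$. There are data satisfying $(B_1)$–$(B_3)$, $(A_1)$ and $(A_4)$ for which Algorithm 4.1 generates an unbounded sequence*

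(a) *for $\eta=1$;*

(b) *for some $\eta<1$, provided that $c_1<c_2$.*

*Proof* Both examples are linear and finite-dimensional, with $\lambda_k=\lambda>0$ constant and $\{\beta_k\}$ periodic. Let $P_\gamma$ be the matrix that propagates $(x^k,x^{k-1})$ over one period when $\gamma_k=\gamma$.

It suffices to show that, for all small $\gamma>0$, the matrix $P_\gamma$ is invertible and has spectral radius greater than one. Indeed, let $\gamma_k$ be constant on consecutive blocks of whole periods, with small values tending to zero. Make the $j$th block so long that the sum of $\gamma_k$ over it exceeds one and the propagator from the start to the end of that block has norm greater than $j$. Then ($A_4$) holds, and some basis vector has an unbounded orbit.

(a) Take $\mathcal H=\mathbb C$ as a real space, $f=g=0$, $F(x)=(1+i)x$ and $\beta_k=c_1$. The recursion is $x^{k+1}=T(2x^k-x^{k-1})$ with $T=1-c_1\lambda\gamma(1+i)\ne0$. Its characteristic roots are
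$$T\pm\sqrt{T(T-1)}=1\pm\sqrt{-c_1\lambda\gamma(1+i)}+O(\gamma).$$
The square roots of $-(1+i)$ have nonzero real part. Hence one characteristic root has modulus greater than one for small $\gamma$.

(b) Take $\mathcal H=\mathbb R$, $F=I$, $g=0$, $f(x)=x^2/(2\varepsilon n^2)$ and $\eta=1-n^{-2}$, with $n$ large. In the coordinates $(x^k,nD_k)$, a step with $\gamma_k=0$ and $\beta_k=b$ has the matrix
$$I+\frac1nX_b+O(n^{-2}),\qquad X_b=\begin{pmatrix}0&1\\-(1+b)&0\end{pmatrix}.$$
As $n\to\infty$, the product of $\lfloor\pi n/(2\sqrt{1+b})\rfloor$ such matrices tends to
$$\exp\Big(\frac{\pi X_b}{2\sqrt{1+b}}\Big)=\frac{X_b}{\sqrt{1+b}}.$$
Let one period consist of such a run with $b=c_1$, followed by one with $b=c_2$. In these coordinates,
$$P_0\longrightarrow-\operatorname{diag}\left(\sqrt{\frac{1+c_1}{1+c_2}},\ \sqrt{\frac{1+c_2}{1+c_1}}\right).$$
For a fixed large $n$, the matrix $P_0$ is thus invertible with spectral radius greater than one. By continuity, so is $P_\gamma$ for small $\gamma$. □

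For $c_1=c_2$ and $\varepsilon\le1/L_f$, the exact range for Algorithm 4.1 without the safeguard is therefore $\eta<1$. For $c_1<c_2$ or $\varepsilon>1/L_f$, Theorem 4.2 gives sufficient conditions only.
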